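\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\scp}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\ind}{Ind}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\title{A Short Proof of Geometric Duality for Convex Vector Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heyde's geometric duality theorem relates the exposed faces and the curvature of the primal and dual images of a convex vector optimization problem. We give a short proof of the whole theorem that uses neither conjugate calculus nor any theorem on epi-convergence or second subderivatives.
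\end{abstract}

\section{Introduction}

Geometric duality goes back to Heyde and L\"ohne \cite{HL}. They matched the weakly minimal faces of the extended image of a multiple objective linear program with the maximal faces of a dual polyhedron, in such a way that inclusions are reversed and dimensions are complementary. Heyde \cite[Theorem 5.6]{H} carried this over to convex problems, with ordering cones that may be nonpolyhedral and may have empty interior. His theorem has three parts: a bijection between exposed faces, a polarity between the indicatrices that describe the curvature of the two images, and the dimension formula, which follows from this polarity in the polyhedral case. Dual algorithms based on these results are given in \cite{ELS,LRU}.

For linear problems, Luc \cite{Luc} and L\"ohne \cite{Loe} found other proofs by reduction to the duality of polytopes; see also \cite{DL}. For convex problems, Ararat, Tekg\"ul and Ulus \cite{ATU} developed a version with a conic dual image. They deduce its face correspondence from \cite[Theorem 3.3]{H}. Both \cite{H} and \cite{ATU} take the polarity of the indicatrices from Seeger \cite[Lemma 4.6]{See}. The textbook route to it passes through the conjugacy of second subderivatives (\cite{R90}, \cite[Theorem 13.21]{RW}), which rests on Wijsman's theorem \cite{Wij} that conjugation preserves epi-convergence, and then through the duality of squared gauges. The proof in \cite{H} also uses a nonlinear scalarizing functional, a formula for the conjugate of a composite function \cite[Theorem 2.8.10]{Zal}, a theorem on intersections of exposed faces, and the second-order theory of piecewise linear-quadratic functions \cite{R88}.

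In this note all three parts are proved without these tools. The main saving is in the second part, where we compare the two indicatrices directly. One inclusion is the limit of the Young--Fenchel inequality. The other follows from one quadratic minimization, and it needs no differentiability assumption. The dual image is read as a set of affine functions that are nonnegative on the primal image, which makes the composite conjugate unnecessary. A single observation on such functions then identifies the minimal faces and yields the bijection.

Several ingredients are classical. The bijection is an instance of the Galois connection between conjugate faces (see \cite[Section 4]{Weis}), and the inclusions \eqref{eq:galois} below are also used in \cite[Theorem 3.3]{H}. Identity \eqref{eq:conj} is the starting point of the conjugacy result in \cite{R90}. The quadratic minimization is Moreau's proximal construction \cite{Mor}, whose use for epi-limits is familiar from \cite{Att,RW}. Our contribution is the shorter route, in particular estimate \eqref{eq:key}, which leads from a proximal point straight to the polarity.

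Section \ref{sect:prelim} fixes notation and lists the three textbook facts that we use. Section \ref{sect:map} treats the faces and Section \ref{sect:second} the indicatrices. In Section \ref{sect:vop} we introduce the vector optimization problem and obtain the duality theorem.

\section{Preliminaries}\label{sect:prelim}

\subsection{Convex Analysis}

A function $f:\R^n\to\R\cup\{\pm\infty\}$ is \emph{closed}, \emph{convex} or \emph{polyhedral} if the set $\epi f=\{(x,r)\in\R^n\times\R\mid r\ge f(x)\}$ has the property in question. It is \emph{proper} if $\epi f\ne\emptyset$ and $f>-\infty$. We write
\[
f^*(u)=\sup_x\,[\scp{x,u}-f(x)],\qquad A^\circ=\{u\mid \scp{x,u}\le1\text{ for all }x\in A\}
\]
for the \emph{conjugate} of $f$ and the \emph{polar} of a set $A$. The following facts are taken from \cite[Theorems 6.2, 12.2 and 19.1]{R70}.
\begin{itemize}
\item[(F1)] A nonempty convex set $S\subseteq\R^n$ has nonempty relative interior $\ri S$.
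\item[(F2)] If $f$ is proper, closed and convex, then so is $f^*$, and $f^{**}=f$.
\item[(F3)] A polyhedron is the sum of the convex hull of finitely many points and the convex cone generated by finitely many directions.
\end{itemize}
For $f$ as in (F2), the definition of $f^*$ gives the Young--Fenchel inequality $f(x)+f^*(u)\ge\scp{x,u}$. We write $u\in\partial f(x)$ when equality holds. By (F2) this is the same as $x\in\partial f^*(u)$.

\subsection{Exposed Faces and Minimal Points}

An \emph{exposed face} of a convex set $A\subseteq\R^q$ is a nonempty set of the form $\{y\in A\mid\ell(y)=0\}$, where $\ell=\scp{a,\cdot}-\alpha$ is nonnegative on $A$ and $a\neq0$. We call $\scp{a,k}$ the \emph{slope} of $\ell$ along a vector $k$.

Given a convex cone $C$, a subset $F\subseteq A$ is \emph{relatively $C$-minimal} if $(F-\ri C)\cap A=\emptyset$. For the ray $K=\{(0,\dots,0,r)\mid r\ge0\}$, the subset is \emph{$K$-maximal} if $(F+(K\setminus\{0\}))\cap A=\emptyset$, that is, if it is relatively $(-K)$-minimal.

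\begin{lemma}\label{lem:zero}
If an affine function $\ell$ is nonnegative on a convex set $S$ and vanishes at a point $y\in\ri S$, then it vanishes on $S$.
\end{lemma}
\begin{proof}
Let $y'\in S$. For small $\eps>0$ we have $y+\eps(y-y')\in S$, and the value of $\ell$ at this point is $-\eps\ell(y')$. Hence $\ell(y')=0$.
\end{proof}

\section{The Geometric Duality Map}\label{sect:map}

We first describe the faces that occur in the duality theorem.

\begin{lemma}\label{lem:faces}
Let $A\subseteq\R^q$ be convex, let $C$ be a convex cone with $A+C\subseteq A$, and let $k\in\ri C$. The relatively $C$-minimal exposed faces of $A$ are exactly the nonempty sets $\{y\in A\mid\ell(y)=0\}$, where $\ell$ is affine, is nonnegative on $A$, and has slope $1$ along $k$.
\end{lemma}
\begin{proof}
Let $F$ be an exposed face, given by $\ell=\scp{a,\cdot}-\alpha$, and let $y\in F$. Then $\scp{a,c}=\ell(y+c)\ge0$ for all $c\in C$. If $\scp{a,k}=0$, then $y+k\in F$, so $F$ is not relatively $C$-minimal. If $\scp{a,k}>0$, we can scale $\ell$ to have slope $1$. In this case $\scp{a,\cdot}$ is positive on $\ri C$ by Lemma \ref{lem:zero}. So $\ell$ is negative on $F-\ri C$, and this set does not meet $A$.
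\end{proof}

Now let $A,B\subseteq\R^q$ be convex, and let $\psi:\R^q\times\R^q\to\R$ be affine in each variable and nonnegative on $A\times B$. For $v\in B$ and $y\in A$ put
\[
A_v=\{y'\in A\mid\psi(y',v)=0\},\qquad B_y=\{v'\in B\mid\psi(y,v')=0\}.
\]
The nonempty sets of this form will be called the \emph{contact sets} of $A$ and $B$.

\begin{proposition}\label{prop:map}
The maps
\[
\Psi(F^*)=\bigcap_{v\in F^*}A_v,\qquad \Psi^*(F)=\bigcap_{y\in F}B_y
\]
are mutually inverse, inclusion-reversing bijections between the contact sets $F^*$ of $B$ and the contact sets $F$ of $A$. Moreover, $\Psi(F^*)=A_v$ for every $v\in\ri F^*$, and $\Psi^*(F)=B_y$ for every $y\in\ri F$.
\end{proposition}
\begin{proof}
Both maps clearly reverse inclusions. Let $F^*=B_y$ be a contact set and let $v\in\ri F^*$; such a point exists by (F1). If $y'\in A_v$, then $\psi(y',\cdot)$ vanishes on $F^*$ by Lemma \ref{lem:zero}. Hence $\Psi(F^*)=A_v$. This set contains $y$. It is therefore a contact set, and
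\begin{equation}\label{eq:galois}
F^*\subseteq\Psi^*(\Psi(F^*))\subseteq B_y=F^*.
\end{equation}
The remaining assertions follow by exchanging $A$ and $B$.
\end{proof}

\section{Second Order Theory}\label{sect:second}

In this section $f$ is a proper closed convex function on $\R^n$, and $u\in\partial f(x)$.

\subsection{Polarity of the Indicatrices}

The second-order difference quotients ($t>0$), the second subderivative and the \emph{indicatrix} of $f$ at $x$ relative to $u$ are
\begin{align*}
\Delta_t^2f(x|u)(\xi)&=\frac{2}{t^2}\big[f(x+t\xi)-f(x)-t\scp{u,\xi}\big],\\
d^2f(x|u)(\xi)&=\liminf_{t\searrow0,\ \xi'\to\xi}\Delta_t^2f(x|u)(\xi'),\\
\ind f(x|u)&=\{\xi\mid d^2f(x|u)(\xi)\le1\};
\end{align*}
see \cite[Chapter 13]{RW} and \cite{HS,H}. We abbreviate
\[
g_t=\Delta_t^2f(x|u),\quad g=d^2f(x|u),\quad h_t=\Delta_t^2f^*(u|x),\quad h=d^2f^*(u|x).
\]
The function $f$ is \emph{twice epi-differentiable} at $x$ relative to $u$ if $g_t$ epi-converges to $g$. This means that for every $\xi$ and every sequence $t_j\searrow0$ there are $\xi_j\to\xi$ with $g_{t_j}(\xi_j)\to g(\xi)$.

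All four functions are nonnegative by the Young--Fenchel inequality, and $g_t$ is closed and convex with $g_t(0)=0$. The lower limits $g$ and $h$ are closed by their definition. They are positively homogeneous of degree $2$, because $g_t(\lambda\xi)=\lambda^2g_{\lambda t}(\xi)$ for $\lambda>0$, and likewise for $h_t$. Finally, $f(x)+f^*(u)=\scp{x,u}$ gives
\[
2\scp{\xi,\eta}-g_t(\xi)=\frac{2}{t^2}\big[\scp{x+t\xi,u+t\eta}-f(x+t\xi)-f^*(u)-t\scp{x,\eta}\big],
\]
and hence
\begin{equation}\label{eq:conj}
h_t(\eta)=\sup_\xi\,\big[2\scp{\xi,\eta}-g_t(\xi)\big].
\end{equation}

\begin{theorem}\label{thm:polar}
We have $(\ind f(x|u))^\circ\subseteq\ind f^*(u|x)$. Equality holds if $f$ is twice epi-differentiable at $x$ relative to $u$.
\end{theorem}
\begin{proof}
Let $p\in(\ind f(x|u))^\circ$. If $g(\xi)$ is finite and $\lambda=(1+g(\xi))/2$, then $g(\xi)\le\lambda^2$, so $\xi/\lambda\in\ind f(x|u)$. Thus
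\begin{equation}\label{eq:p}
2\scp{\xi,p}\le1+g(\xi)\qquad\text{for all }\xi.
\end{equation}

Fix $\eps>0$. The closed function
\[
\xi\mapsto g_t(\xi)-2\scp{\xi,p}+\eps\norm{\xi}^2
\]
is zero at the origin and positive for $\norm{\xi}>2\norm{p}/\eps$. So it has a minimizer $\xi_t$, and $\norm{\xi_t}\le2\norm{p}/\eps$. Put $\eta_t=p-\eps\xi_t$. Comparing $\xi_t$ with $\xi_t+\mu(\xi-\xi_t)$, using the convexity of $g_t$, dividing by $\mu$ and letting $\mu\searrow0$, we get $g_t(\xi)-g_t(\xi_t)\ge2\scp{\xi-\xi_t,\eta_t}$ for all $\xi$. By \eqref{eq:conj} this says that
\[
g_t(\xi_t)+h_t(\eta_t)=2\scp{\xi_t,\eta_t}.
\]
Let $\bar\xi$ be a cluster point of $\xi_t$ as $t\searrow0$, and let $\bar\eta=p-\eps\bar\xi$. Taking lower limits and applying \eqref{eq:p}, we obtain
\[
g(\bar\xi)+h(\bar\eta)\le2\scp{\bar\xi,p}-2\eps\norm{\bar\xi}^2\le1+g(\bar\xi)-2\eps\norm{\bar\xi}^2.
\]
The first inequality shows that $g(\bar\xi)$ is finite, so it cancels:
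\begin{equation}\label{eq:key}
h(\bar\eta)+\frac{2}{\eps}\norm{p-\bar\eta}^2\le1.
\end{equation}
Hence the closed set $\ind f^*(u|x)$ has a point within distance $\sqrt{\eps/2}$ of $p$. Since $\eps$ is arbitrary, it contains $p$.

For the reverse inclusion let $h(\eta)\le1$ and $g(\xi)\le1$. Choose $t_j\searrow0$ and $\eta_j\to\eta$ with $h_{t_j}(\eta_j)\to h(\eta)$. Twice epi-differentiability provides $\xi_j\to\xi$ with $g_{t_j}(\xi_j)\to g(\xi)$. In the limit, \eqref{eq:conj} gives $2\scp{\xi,\eta}\le g(\xi)+h(\eta)\le2$.
\end{proof}

The next example, which is not needed later, shows that the inclusion can be strict.

\begin{example}
Let $f:\R\to\R$ interpolate $x^2/2$ linearly between the points $\pm2^j$, $j\in\mathbb{Z}$, with $f(0)=0$, and take $x=u=0$. Then $g(\xi)=\xi^2$, so $(\ind f(0|0))^\circ=[-1,1]$. For $t=3\cdot2^{j-1}$ we have $f^*(t)=4^j$ and $h_t(1)=8/9$. Hence $\ind f^*(0|0)$ contains $3/\sqrt8>1$.
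\end{example}

\subsection{The Polyhedral Case}

\begin{lemma}\label{lem:poly}
If $f$ is polyhedral, then it is twice epi-differentiable at $x$ relative to $u$, and
\[
\ind f(x|u)=\{\xi\mid x+t\xi\in\partial f^*(u)\text{ for all small }t>0\}.
\]
In particular, if $x\in\ri\partial f^*(u)$, then $\ind f(x|u)$ is the linear subspace parallel to the affine hull of $\partial f^*(u)$.
\end{lemma}
\begin{proof}
The function $G(\xi)=f(x+\xi)+f^*(u)-\scp{x+\xi,u}$ is nonnegative, and it vanishes exactly when $x+\xi\in\partial f^*(u)$. In particular $G(0)=0$. It is a maximum of finitely many affine functions on a domain given by finitely many linear inequalities. Deleting the functions and inequalities that are inactive at $0$ leaves a closed, positively homogeneous function $\sigma$ that agrees with $G$ near $0$. Thus $\sigma\ge0$, and on any bounded set
\[
g_t(\xi)=\frac{2}{t^2}\,G(t\xi)=\frac2t\,\sigma(\xi)\qquad\text{for all small }t.
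\]
If $\sigma(\xi)>0$, then $g(\xi)=+\infty$ because $\sigma$ is closed. If $\sigma(\xi)=0$, then $g_t(\xi)=0=g(\xi)$ for small $t$. In both cases $g_t(\xi)\to g(\xi)$, which proves twice epi-differentiability. Moreover, $g(\xi)\le1$ if and only if $G(t\xi)=0$ for all small $t$.
\end{proof}

\section{Application to Vector Optimization}\label{sect:vop}

We use the setting of \cite{H}. Let $C\subseteq\R^q$ be a nonempty closed convex cone other than a linear subspace, and let $\X\subseteq\R^m$ be nonempty and convex. Let the objective $\Gamma:\R^m\to\R^q$ be $C$-convex, that is,
\[
(1-t)\Gamma(x)+t\Gamma(x')\in\Gamma((1-t)x+tx')+C\qquad(x,x'\in\R^m,\ 0\le t\le1).
\]
Choose $k\in\ri C$ and a $q\times(q-1)$ matrix $E$ such that $T=(E,k)$ is nonsingular. Write $\tilde v=(v_1,\dots,v_{q-1})$ for $v\in\R^q$, and $c^*(w)=T^{-T}\binom{w}{1}$ for $w\in\R^{q-1}$. The primal and the dual image are
\begin{align*}
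\P&=\cl(\Gamma[\X]+C),\\
\D&=\Big\{v\in\R^q\ \Big|\ c^*(\tilde v)\in C^+,\ v_q\le\inf_{x\in\X}\scp{c^*(\tilde v),\Gamma(x)}\Big\},
\end{align*}
where $C^+=\{a\mid\scp{a,c}\ge0\text{ for all }c\in C\}$. They are coupled by the function $\psi(y,v)=\scp{c^*(\tilde v),y}-v_q$, which defines the hyperplanes
\[
H(v)=\{y\mid\psi(y,v)=0\},\qquad H^*(y)=\{v\mid\psi(y,v)=0\}.
\]
From now on, $(z,r)$ and $(w,s)$ in $\R^{q-1}\times\R$ denote the coordinates given by $y=Ez+rk$ and $v=-(w,s)$. In these coordinates
\begin{equation}\label{eq:psi}
\psi(y,v)=r+s-\scp{z,w}.
\end{equation}
The set $\P$ is nonempty, closed and convex, and $\P+C\subseteq\P$. Therefore
\begin{equation}\label{eq:f}
f(z)=\inf\{r\mid Ez+rk\in\P\}
\end{equation}
defines a closed convex function with $\P=T[\epi f]$.

\begin{remark}
In \cite{H} the function $f$ is first introduced by a scalarization that amounts to \eqref{eq:f} with $\Gamma[\X]+C$ in place of $\P$. It is then identified with \eqref{eq:f}. In general this requires passing to the lower semicontinuous hull, as one sees from $\X=(0,1)$, $\Gamma(x)=(x,0)$, $C=K$. The duality theorem concerns the function with $\P=T[\epi f]$, so we take \eqref{eq:f} as the definition.
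\end{remark}

\begin{proposition}\label{prop:images}
We have $\D=\{v\mid\psi(\cdot,v)\ge0\text{ on }\P\}=-\epi f^*$. If $\D\neq\emptyset$, then $f$ is proper and $\P=\{y\mid\psi(y,\cdot)\ge0\text{ on }\D\}$.
\end{proposition}
\begin{proof}
Since $C$ is a cone and $\X\ne\emptyset$, the two conditions defining $\D$ say precisely that $\psi(\cdot,v)\ge0$ on $\Gamma[\X]+C$, or equivalently on its closure $\P$. By \eqref{eq:psi} this means $s\ge\scp{z,w}-r$ for all $(z,r)\in\epi f$, that is, $s\ge f^*(w)$. If such a pair $(w,s)$ exists, then $f$ has an affine minorant and is proper. In the same way, $\psi(y,\cdot)\ge0$ on $\D$ means $r\ge f^{**}(z)$, and $f^{**}=f$ by (F2).
\end{proof}

For $y\in\P$ and $v\in\D$ we have $r+s\ge f(z)+f^*(w)\ge\scp{z,w}$. Hence
\begin{equation}\label{eq:contact}
\psi(y,v)=0\quad\Longleftrightarrow\quad r=f(z),\ \ s=f^*(w),\ \ w\in\partial f(z).
\end{equation}
At such a pair, the negative partial gradients of $\psi$,
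\[
\eta(v)=-c^*(\tilde v),\qquad\eta^*(y)=(-z,1),
\]
are outer normals to $\P$ at $y$ and to $\D$ at $v$. The indicatrices of the two images are defined in \cite{H} by
\[
\ind_{\P,T}(y|\eta)=\ind f(z|E^T\eta),\qquad
\ind_{\D,-\mathrm{id}}(v|\eta^*)=\ind f^*(w|-\widetilde{\eta^*}).
\]
Since $E^T\eta(v)=-\tilde v=w$, this gives
\begin{equation}\label{eq:inds}
\ind_{\P,T}(y|\eta(v))=\ind f(z|w),\qquad
\ind_{\D,-\mathrm{id}}(v|\eta^*(y))=\ind f^*(w|z).
\end{equation}

We can now prove the geometric duality theorem.

\begin{theorem}[{Heyde \cite[Theorem 5.6]{H}}]\label{thm:main}
\leavevmode
\begin{itemize}
\item[(i)] The map $\widehat\Psi(F^*)=\bigcap_{v\in F^*}H(v)\cap\P$ is an inclusion-reversing bijection from the $K$-maximal exposed faces of $\D$ onto the relatively $C$-minimal exposed faces of $\P$. Its inverse is $F\mapsto\bigcap_{y\in F}H^*(y)\cap\D$.
\item[(ii)] Let $F^*$ be a $K$-maximal exposed face of $\D$, and let $v\in F^*$ and $y\in\widehat\Psi(F^*)$. If $f$ is twice epi-differentiable (it suffices that this holds at $z$ relative to $w$), then
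\begin{equation}\label{eq:main}
\ind_{\D,-\mathrm{id}}(v|\eta^*(y))=\big[\ind_{\P,T}(y|\eta(v))\big]^\circ.
\end{equation}
\item[(iii)] If $\P$ is polyhedral, then so is $\D$. In this case \eqref{eq:main} holds, and it implies
\[
\dim F^*+\dim\widehat\Psi(F^*)=q-1
\]
for every $K$-maximal exposed face $F^*$ of $\D$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By Proposition \ref{prop:images}, the sets $A=\P$ and $B=\D$ are convex and $\psi\ge0$ on $A\times B$. By \eqref{eq:psi}, the functions $\psi(\cdot,v)$, $v\in\R^q$, are exactly the affine functions of slope $1$ along $k$. Lemma \ref{lem:faces} and Proposition \ref{prop:images} therefore show that the relatively $C$-minimal exposed faces of $\P$ are its contact sets. If $\D=\emptyset$, both families of faces are thus empty and the whole theorem is trivial.

Let $\D\neq\emptyset$. The functions $\psi(y,\cdot)$, $y\in\R^q$, are exactly the affine functions of slope $1$ along $(0,\dots,0,-1)\in\ri(-K)$, and $\D-K\subseteq\D$. So the same two results show that the $K$-maximal exposed faces of $\D$ are its contact sets. Now (i) is Proposition \ref{prop:map}.

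(ii) By \eqref{eq:contact} we have $w\in\partial f(z)$. In view of \eqref{eq:inds}, the assertion is Theorem \ref{thm:polar}.

(iii) By (F3), $\P=\conv\{y^i\}+\cone\{d^j\}$ with finitely many $y^i$ and $d^j$. By Proposition \ref{prop:images}, $\D$ is the solution set of the finitely many affine inequalities $\psi(y^i,v)\ge0$ and $\scp{c^*(\tilde v),d^j}\ge0$. So $\D$, $f$ and $f^*$ are polyhedral, and \eqref{eq:main} holds by Lemma \ref{lem:poly} and (ii).

Let $F=\widehat\Psi(F^*)$, and choose $y\in\ri F$ and $v\in\ri F^*$. Proposition \ref{prop:map} gives $F=H(v)\cap\P$ and $F^*=H^*(y)\cap\D$. Taking the $z$-coordinate is an affine bijection from $H(v)$ onto $\R^{q-1}$, and by \eqref{eq:contact} it maps $F$ onto $\partial f^*(w)$. Thus $z\in\ri\partial f^*(w)$, and by Lemma \ref{lem:poly} the set $\ind f(z|w)$ is a linear subspace of dimension $\dim F$. By symmetry, $\ind f^*(w|z)$ is a linear subspace of dimension $\dim F^*$. According to \eqref{eq:main}, these subspaces are orthogonal complements in $\R^{q-1}$.
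\end{proof}

\begin{thebibliography}{99}

\bibitem{ATU} \c{C}.~Ararat, S.~Tekg\"ul, and F.~Ulus. Geometric duality results and approximation algorithms for convex vector optimization problems. \emph{SIAM J. Optim.}, 33:116--146, 2023. arXiv:2108.07053.

\bibitem{Att} H.~Attouch. \emph{Variational Convergence for Functions and Operators}. Pitman, Boston, 1984.

\bibitem{DL} D.~D\"orfler and A.~L\"ohne. Geometric duality and parametric duality for multiple objective linear programs are equivalent. arXiv:1803.05546, 2018.

\bibitem{ELS} M.~Ehrgott, A.~L\"ohne, and L.~Shao. A dual variant of Benson's ``outer approximation algorithm'' for multiple objective linear programming. \emph{J. Global Optim.}, 52:757--778, 2012.

\bibitem{H} F.~Heyde. Geometric duality for convex vector optimization problems. \emph{J. Convex Anal.}, 20:813--832, 2013. Statements are numbered here as in arXiv:1109.3592.

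\bibitem{HL} F.~Heyde and A.~L\"ohne. Geometric duality in multiple objective linear programming. \emph{SIAM J. Optim.}, 19:836--845, 2008.

\bibitem{HS} J.-B.~Hiriart-Urruty and A.~Seeger. The second-order subdifferential and the Dupin indicatrices of a non-differentiable convex function. \emph{Proc. London Math. Soc. (3)}, 58:351--365, 1989.

\bibitem{Loe} A.~L\"ohne. Projection of polyhedral cones and linear vector optimization. arXiv:1406.1708, 2014.

\bibitem{LRU} A.~L\"ohne, B.~Rudloff, and F.~Ulus. Primal and dual approximation algorithms for convex vector optimization problems. \emph{J. Global Optim.}, 60:713--736, 2014.

\bibitem{Luc} D.~T.~Luc. On duality in multiple objective linear programming. \emph{European J. Oper. Res.}, 210:158--168, 2011.

\bibitem{Mor} J.-J.~Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France}, 93:273--299, 1965.

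\bibitem{R70} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{R88} R.~T.~Rockafellar. First- and second-order epi-differentiability in nonlinear programming. \emph{Trans. Amer. Math. Soc.}, 307:75--108, 1988.

\bibitem{R90} R.~T.~Rockafellar. Generalized second derivatives of convex functions and saddle functions. \emph{Trans. Amer. Math. Soc.}, 322:51--77, 1990.

\bibitem{RW} R.~T.~Rockafellar and R.~J.-B.~Wets. \emph{Variational Analysis}. Springer, Berlin, 1998.

\bibitem{See} A.~Seeger. Second derivatives of a convex function and of its Legendre--Fenchel transformate. \emph{SIAM J. Optim.}, 2:405--424, 1992.

\bibitem{Weis} S.~Weis. Duality of non-exposed faces. arXiv:1107.2319, 2011.

\bibitem{Wij} R.~A.~Wijsman. Convergence of sequences of convex sets, cones and functions. II. \emph{Trans. Amer. Math. Soc.}, 123:32--45, 1966.

\bibitem{Zal} C.~Z\u{a}linescu. \emph{Convex Analysis in General Vector Spaces}. World Scientific, 2002.

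\end{thebibliography}

\end{document}
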